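# Dynamic Longest Common Extension in Parallel Constant Time without Delayed Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A longest common extension (LCE) query asks how far a string agrees with itself when it is read forwards or backwards from two given positions. Albert (2026) showed that a common CRCW PRAM can support these queries, along with character insertions and deletions, in constant time on $O(n^\epsilon)$ processors. Here $\epsilon>0$ is any constant, $n$ is a length bound fixed in advance, and the alphabet is $[1,n]$.

We give a short, self-contained proof of this theorem. A three-line rule cuts a string into blocks so that the sequence of blocks is shorter than the string by a factor $n^{\Omega(\epsilon)}$, and an edit replaces at most 13 blocks. Constantly many levels therefore suffice, and every update is completed as soon as it arrives. The proof also lowers the space, and the number of processors used for initialization, from $O(n\log n\log^* n)$ to $O(n)$.

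## 1 Introduction

Many string algorithms need to skip over long stretches on which two parts of a string agree. LCE queries provide this operation. For positions $i$ and $j$, they return the length of the longest common prefix of the suffixes starting there, or of the longest common suffix of the prefixes ending there.

**Background on LCE Queries.** Landau and Vishkin [13] used such queries for approximate matching in a static string. For strings that change, Mehlhorn, Sundar and Uhrig [14] obtained deterministic equality tests with polylogarithmic update time. They cut a string into blocks by a local rule, name the blocks, and repeat this on the string of names. Sahinalp and Vishkin [17] developed such locally consistent parsing for suffix tree construction. Later dynamic structures include the randomized one of Gawrychowski et al. [9] and the dynamic string synchronizing sets of Kempa and Kociumaka [12]. These dynamic structures are sequential and have logarithmically many levels.

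**Parallel Constant-Time Algorithms.** We require every operation to finish in constant time on a common CRCW PRAM [20], and we count processors. An update then has no time to visit logarithmically many levels one after another. Albert [1] overcomes this by pipelining the algorithm of [12]. Each update is spread over the next $\log n\log^* n$ updates, and queries combine levels of different ages with a record of recent edits.

**Our Contributions.** We prove Albert's main theorem [1, Theorem 1] in the following form.

**Theorem 1.** *Fix $\epsilon>0$. Let $S$ be a string over $[1,n]$ whose length never exceeds a bound $n$ given at initialization. A deterministic algorithm on a common CRCW PRAM with $O(\log n)$-bit words maintains $S$ within these worst-case bounds:*

- *it uses $O(n)$ words of memory;*
- *initialization with the empty string takes constant time on $O(n)$ processors;*
- *inserting or deleting a character takes constant time on $O(n^\epsilon)$ processors;*
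- *an LCE query, in either direction, takes constant time on $O(n^\epsilon)$ processors.*

In [1] the first two bounds are $O(n\log n\log^* n)$, and the last two are as above.

The simplification comes from a different parsing rule (Definition 4), which has three effects.

1. There are constantly many levels. This removes the pipeline, the outdated copies of the string, and the splitting of queries at recent edits.
2. An edit changes constantly many blocks per level. This removes batch updates, and with them the approximate prefix sums of Goldberg and Zwick [10] used in [1].
3. The rule applies directly to every string. It needs no iterated coin tossing, merging of runs or deactivation of long factors, and no synchronizing sets are derived from it. Periodicity occurs only in the analysis.

The only other tools are $k$-ary search and a B-tree, and we prove what we need about both.

**Related Work.** The hierarchy of named blocks is that of [14, 17]. From Albert [1] we keep the reduction from LCE to substring equality by a search of large arity, and the use of wide trees with prefix counts.

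The ingredients of our rule are also known. Minima over a sliding window are the minimizers of [16, 18]. Kempa and Kociumaka [11] use them to construct synchronizing sets, and Lemma 5 follows the pattern of consistency, sparseness and density outside periodic regions from [11, 12]. Taking the first bit in which two neighbors differ is the idea behind the deterministic coin tossing of Cole and Vishkin [7]. Berger [4] applies it to the contents of neighboring chunks. Cutting at local extrema appears in [14] and, with a large radius, in [5]. We have not found our combination of these ingredients in the literature.

Batu, Ergün and Sahinalp [2] gave a locally consistent parsing with long blocks in order to approximate edit distance. Charalampopoulos et al. [6] recently used synchronizing sets in a constant-depth recursion for static problems, including LCE, in the MPC model. The study of dynamic constant-time algorithms goes back to the class DynFO [15], and Schmidt et al. [19] examined their work for formal languages.

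**Structure.** Section 2 outlines the algorithm, and Section 3 fixes the model and two auxiliary tools. Section 4 analyzes the rule and defines the data structure. Sections 5 and 6 treat queries and updates, and Section 7 comments on applications. The auxiliary tools are proved in Appendix A.

## 2 Informal Description of the Algorithm

**Blocks in a Static Setting.** Let $k$ be a small power of $n$. We choose cut positions in the string by looking at $5k$ surrounding characters, in such a way that any $k$ consecutive positions contain at most two cuts. Replacing each block between two cuts by a name shortens the string by a factor of at least $k/2$. After constantly many repetitions nothing is left.

A stretch without cuts can be long, but then it is periodic except near its ends. It is determined by a short *key*, consisting of its length and its first and last $O(k^3)$ characters. To compare two substrings, we compare the parts before the first cut and after the last cut by their keys. The parts in between are compared on the next level.

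**Blocks in a Dynamic Setting.** An edit can influence cuts only within distance $O(k)$, and such a range holds only constantly many cuts. Replacing at most 13 consecutive characters turns out to replace at most 13 consecutive blocks. The next level thus receives an update of the same kind.

**Blocks in Parallel Constant Time.** An update makes constantly many changes to B-trees of degree $\Theta(k)$, which have constant height. We make these changes one at a time. Everything else is search or brute force on $k^{O(1)}$ characters.

## 3 Preliminaries

### 3.1 Model of Computation

The processors of a common CRCW PRAM run synchronously on a shared memory. They may read a cell simultaneously, and they may write to it simultaneously if they all write the same value. Words have $O(\log n)$ bits. Addition, subtraction, multiplication, integer division, shifts and comparisons take unit time.

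The conjunction of $m$ bits takes constant time on $m$ processors: set a flag, and let every processor that sees a zero clear it. This is the only kind of concurrent write we need. Parallel calls of a subroutine use separate scratch space, with constantly many words per processor.

### 3.2 Definitions

**Strings.** Positions are numbered from $0$. We write $X[i,j]$ for the substring from position $i$ to position $j$, and $X[i,j)$ if position $j$ is excluded. A string $X$ has *period* $p\ge1$ if $X[i]=X[i+p]$ whenever both positions exist.

**Dynamic LCE Problem.** The string $S$ starts empty. An update inserts a character of $[1,n]$ at a given position or deletes the character at a given position, subject to $|S|\le n$. The queries are:

- $\mathrm{Lcp}(i,j)$: the largest $m\le |S|-\max(i,j)$ with $S[i,i+m)=S[j,j+m)$;
- $\mathrm{Lcs}(i,j)$: the largest $m\le\min(i,j)+1$ with $S[i-m+1,i]=S[j-m+1,j]$.

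**Parameters.** We may assume $\epsilon\le1$. Hidden constants may depend on $\epsilon$. Put

$$h=\lceil 5/\epsilon\rceil,\qquad b=\lceil\log_2(n+1)\rceil,\qquad k=\max\{16,\ b,\ 2^{\lceil b/h\rceil+1}\}.$$

Every character fits in $b$ bits. Since $k=O(n^{1/h})$, we have

$$(k/2)^h>n\qquad\text{and}\qquad k^5=O(n^\epsilon). \tag{1}$$

Our budget for an operation is therefore $O(k^5)$ processors. We also use

$$L=2kb\le 2k^2\qquad\text{and}\qquad K=kL+3k\le 3k^3 .$$

### 3.3 Auxiliary Problems

The following two lemmas are routine. Their proofs are in Appendix A.

**Lemma 2 (Search).** *Let $N<k^h$, and let $P$ be a predicate on $[0,N]$ that holds exactly on $[0,t^*]$ for some $t^*\ge0$. If $P$ can be evaluated in constant time on $p$ processors, writing only to scratch space, then $t^*$ can be found in constant time on $O(kp)$ processors.*

*In particular, for two arrays of length at most $m<k^h$, the length of their longest common prefix and their lexicographic order can be found in constant time on $O(km)$ processors. The same holds for the leftmost $1$ in an array of $m$ bits.*

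A *marked list* is a sequence of items, each holding constantly many words and one mark bit. Every item has a *handle*, a memory address that stays fixed while the item is in the list. An update inserts, deletes, marks or unmarks one item at a given index. The queries are:

- $\mathrm{Get}(i)$: the handle of the item at index $i$;
- $\mathrm{Index}(a)$: the current index of the item with handle $a$;
- $\mathrm{Rank}(i)$: the number of marked items with index less than $i$, for any integer $i$;
- $\mathrm{Select}(r)$: the index of the marked item that has exactly $r$ marked items before it.

The length of the list is also available.

**Lemma 3 (Marked lists).** *A marked list of at most $n$ items can be stored in $O(n)$ words. The empty list is set up in constant time on $O(n)$ processors. Each update and each query takes constant time on $O(k)$ processors. Queries do not modify the list, so several may run in parallel.*

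## 4 Data Structure

**Cuts.** The whole construction rests on the following rule.

**Definition 4.** For a string $X$ over $[1,n]$, define the following wherever the characters involved exist:

- the *window* $W_i$ is $X[i,i+2k)$, written as a string of $L$ bits;
- $M_i$ is the lexicographically smallest of $W_i,\dots,W_{i+k-1}$;
- $d_i\in[0,L]$ is the length of the longest common prefix of the bit strings $M_i$ and $M_{i+1}$.

A position $i\in[k,|X|-4k]$ is a *cut* of $X$ if $d_i<L$ and $d_i\le d_j$ for all $j\in[i-k,i+k]$.

**Lemma 5.** *Every string $X$ has the following properties.*

1. *Consistency: The cuts of a substring $X[s,t)$, shifted by $s$, are exactly the cuts of $X$ in $[s+k,t-4k]$.*
2. *Sparseness: Any $k$ consecutive positions contain at most two cuts.*
3. *Density: If $X$ has no cuts and $K\le e<|X|-K$, then $X[e-2k,e]$ has a period of at most $k$.*

*Proof.* *Consistency.* The value $d_i$ depends only on $X[i,i+3k)$. Hence whether $i$ is a cut depends only on $X[i-k,i+4k)$. This context lies inside $X[s,t)$ exactly when $i\in[s+k,t-4k]$.

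*Sparseness.* Suppose that $p<q<r$ are cuts with $r-p<k$. Then $d_p,d_q,d_r$ have a common value $t<L$, and $d_j\ge t$ for all $j\in[p,r]$. So $M_p,\dots,M_{r+1}$ share their first $t$ bits, and the next bit changes at least three times along this sequence. That bit therefore takes the values $1,0,1$ at some indices $u<v<w$ in $[p,r+1]$. It follows that

$$M_v<\min(M_u,M_w).$$

But $w-u\le k$, so $[v,v+k)\subseteq[u,u+k)\cup[w,w+k)$. This gives $M_v\ge\min(M_u,M_w)$, a contradiction.

*Density.* Put $j=e-2k$. We first show that $d_i=L$ for every $i\in[j-k,j]$. Suppose that $d_i<L$. Since $i$ is not a cut, we can move by at most $k$ to a position with a smaller $d$-value, and we can repeat this as long as we are in $[k,|X|-4k]$. The bounds on $e$ give $kL\le i\le|X|-kL-5k$, so at least $L$ moves are possible. They lead to a negative $d$-value, which is absurd.

Thus $M_{j-k},\dots,M_{j+1}$ all equal one string $M$. Let $u\le j$ be the largest index with $W_u=M$. It exists and satisfies $u>j-k$, because $M_{j-k+1}=M$. Since $M_{u+1}=M$, some $v\in[u+1,u+k]$ has $W_v=M$, and $v>j$ by the choice of $u$. The equality $W_u=W_v$ says that $X[u,v+2k)$ has period $v-u\le k$. This substring contains $X[j,e]$. ∎

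**Blocks and Keys.** Splitting $X$ immediately before each of its $c$ cuts gives *pieces* $X=X_0X_1\cdots X_c$. No piece has a cut of its own, since by consistency this would be a cut of $X$ strictly inside the piece. The pieces $X_1,\dots,X_{c-1}$ between two cuts are the *blocks* of $X$. If $c\le 1$, there are no blocks. No cut lies in $[0,k)$, so sparseness shows that

$$X\text{ has at most }2|X|/k\text{ blocks.} \tag{2}$$

The *key* of a string $X$ is the sequence consisting of $|X|$, the first $\min(K,|X|)$ characters of $X$, and the last $\min(K,|X|)$ characters of $X$. It has at most $2K+1<k^4$ entries.

**Lemma 6.** *Two strings without cuts are equal if and only if their keys are equal.*

*Proof.* Suppose that $X\ne Y$ have no cuts and have the same key. Their lengths agree, and their first mismatch is at a position $e$ with $K\le e<|X|-K$. By density, $X[e-2k,e]$ has a period $p\le k$ and $Y[e-2k,e]$ has a period $q\le k$. As in the periodicity lemma [8], we apply the two periods in turn. Since the strings agree before $e$,

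$$X[e]=X[e-p]=Y[e-p]=Y[e-p-q]=X[e-p-q]=X[e-q]=Y[e-q]=Y[e].$$

This is a contradiction. The other direction is trivial. ∎

**Levels.** The algorithm maintains strings $S_0=S,S_1,\dots,S_h$ over $[1,n]$. For $\ell<h$, each block of $S_\ell$ has a *name* in $[1,n]$, and two blocks of $S_\ell$ have the same name exactly if they are equal as strings. The string $S_{\ell+1}$ lists these names from left to right. Which names are used may depend on earlier updates.

By (1) and (2), $|S_h|\le n(2/k)^h<1$. So $S_h$ is always empty and is not stored. For each $\ell<h$ we store the following.

| Structure | Type | Content |
|---|---|---|
| $\mathcal S_\ell$ | marked list | the characters of $S_\ell$, with exactly the cuts marked |
| $\mathcal D_\ell$ | marked list, marks unused | one entry per block: its name and the handle of its first character in $\mathcal S_\ell$ |
| $\mathcal F_\ell$ | stack | the numbers in $[1,n]$ that name no block of $S_\ell$ |

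The entries of $\mathcal D_\ell$ are sorted lexicographically by the keys of their blocks, with ties broken by handle. By Lemma 6, two blocks have the same key exactly if they have the same name. Entries with the same name are therefore consecutive.

We number the blocks of $S_\ell$ from $0$. Block $r$ is $S_\ell[\mathrm{Select}(r),\mathrm{Select}(r+1))$, and its name is $S_{\ell+1}[r]$.

Keys are not stored. Given the endpoints of a substring of $S_\ell$, we read its key with $O(K)$ parallel calls of Get. Two keys are compared by Lemma 2. Both tasks take constant time on $O(kK)=O(k^4)$ processors.

## 5 Queries

**Substring Equality.** An equality test compares two pairs of keys on each level.

**Lemma 7.** *Whether two substrings $X=S_\ell[i,i+m)$ and $Y=S_\ell[j,j+m)$, with $\ell<h$, are equal can be decided in constant time on $O(k^4)$ processors.*

*Proof.* By consistency, the cuts of $X$ correspond to the marks of $\mathcal S_\ell$ in $[i+k,i+m-4k]$. Rank gives their number, and Select gives the first and the last of them, if there are any. We do the same for $Y$.

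Equal strings have the same cuts. So if the numbers of cuts differ, we answer no. Otherwise let $X=X_0\cdots X_c$ and $Y=Y_0\cdots Y_c$ be the decompositions into pieces. Then $X=Y$ if and only if $X_t=Y_t$ for all $t$.

We test $X_0=Y_0$ and $X_c=Y_c$ by comparing keys, which is correct by Lemma 6. If $c\le1$, we are done. Otherwise $X_1,\dots,X_{c-1}$ are consecutive blocks of $S_\ell$, starting with block $i'=\mathrm{Rank}(i+k)$. Likewise $Y_1,\dots,Y_{c-1}$ start with block $j'=\mathrm{Rank}(j+k)$. These blocks are pairwise equal if and only if

$$S_{\ell+1}[i',i'+c-1)=S_{\ell+1}[j',j'+c-1).$$

We decide this by one recursive call. The recursion ends on level $h-1$ at the latest, since $S_{h-1}$ has no blocks. ∎

**LCE Queries.** As in [1], a search over the length completes the query algorithm.

**Lemma 8.** *The queries Lcp and Lcs take constant time on $O(k^5)$ processors.*

*Proof.* In the definition of either query, the admissible values of $m$ that satisfy the equation form an initial segment containing $0$. Apply Lemma 2, evaluating the equation by Lemma 7 with $\ell=0$. ∎

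## 6 Updates

A *replacement* turns a string $UxV$ into $UyV$, where $|x|,|y|\le13$. It is specified by $|U|$, $|x|$ and $y$. Inserting or deleting a character of $S$ is a replacement on level $0$.

**Affected Blocks.** For a string with a given factorization $UxV$, the *zone* consists of the positions $p$ with $|U|-4k<p<|Ux|+k$.

**Lemma 9.** *Let $|x|\le13$. The cuts of $UxV$ are the cuts of $U$, at most 12 cuts in the zone, and the cuts of $V$ shifted by $|Ux|$. Its blocks are, in order, the blocks of $U$, at most 13 further blocks, and the blocks of $V$.*

*Proof.* By consistency, the cuts to the left of the zone are those of $U$, and the cuts to its right are those of $V$. The zone is an interval of at most $5k+12\le6k$ positions, so it has at most 12 cuts by sparseness.

A block between two cuts of $U$ is a block of $U$, and likewise for $V$. Every other block starts at the last cut of $U$ or at a cut in the zone. There are at most 13 of these. ∎

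We call these further blocks the *middle blocks*. The lemma applies to both $UxV$ and $UyV$, so a replacement only exchanges the middle blocks. Rank tells us how many cuts lie to the left of, inside, and to the right of the zone. This determines the numbers of the middle blocks, and Select gives their endpoints.

### Processing a Level

We need two subroutines. Each runs in constant time on $O(k^5)$ processors.

**Locating a Block.** Given a block of $S_\ell$, we find the number of entries of $\mathcal D_\ell$ that are smaller than it in the order by key and handle. This is the index at which its entry is stored or has to be inserted.

Apply Lemma 2 to the predicate "$t=0$ or entry $t-1$ is smaller than the given block". To evaluate it, fetch the entry and let $a$ be the handle it contains. Its block starts at $p=\mathrm{Index}(a)$ in $\mathcal S_\ell$ and ends just before $\mathrm{Select}(\mathrm{Rank}(p)+1)$. Reading and comparing the two keys takes $O(k^4)$ processors, so the search takes $O(k^5)$.

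**Computing the Cuts in the Zone.** These cuts depend on $O(k)$ consecutive characters, which we read from $\mathcal S_\ell$ and write out in binary. They contain $O(k)$ windows. For each of the $O(k^2)$ pairs of windows, Lemma 2 gives the order and the length of the longest common prefix on $O(kL)=O(k^3)$ processors.

For each relevant $i$, we then use $k^2$ processors to discard every window among $W_i,\dots,W_{i+k-1}$ for which this range contains a smaller window, or an equal one further left. The single remaining window is $M_i$. Now $d_i$ is one of the prefix lengths already computed, and the cut condition is a conjunction of $O(k)$ comparisons.

**Lemma 10.** *After an insertion or deletion in $S$, the data structure can be restored in constant time on $O(k^5)$ processors.*

*Proof.* We process the levels $\ell=0,\dots,h-1$ in order. Level $\ell$ receives a replacement $UxV\to UyV$ for $S_\ell$ and performs four steps.

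1. **Remove the old middle blocks.** For one block at a time, locate its entry in $\mathcal D_\ell$. If no adjacent entry has the same name, push the name onto $\mathcal F_\ell$. Delete the entry.

2. **Edit the string.** In $\mathcal S_\ell$, delete the characters of $x$ and then insert those of $y$, unmarked, one at a time. Compute the cuts in the new zone. By Lemma 9, all marks outside this zone are correct, and at most 24 mark bits inside it are wrong. Repeatedly find the leftmost wrong one by Lemma 2 and correct it.

3. **Add the new middle blocks.** For one block at a time, locate its place in $\mathcal D_\ell$. If an entry adjacent to that place has the same key, use the name of that entry. Otherwise pop a name from $\mathcal F_\ell$. Insert the new entry.

4. **Pass the change on.** If $\ell<h-1$, give level $\ell+1$ the replacement that exchanges the names of the old middle blocks for those of the new ones. Its position is the number of blocks of $U$.

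After Step 1, the list $\mathcal D_\ell$ contains exactly the blocks of $U$ and $V$. Step 2 changes neither their characters, nor their handles, nor the marks that delimit them, and it places no mark inside them. Hence their entries remain valid and sorted, and Step 3 may search among them.

Entries with equal keys are consecutive. So Step 1 releases a name exactly when its last block is removed, and Step 3 takes an unused name exactly when no equal block is present. Thus two blocks still have the same name if and only if they are equal. An unused name is always available when needed, since by (2) there are fewer than $n$ blocks.

The blocks of $U$ and $V$ keep their names. Step 4 therefore describes the whole change to $S_{\ell+1}$, and by Lemma 9 this change is a replacement. On level $h-1$ there is nothing to pass on, because $S_h$ is empty before and after the update.

Each of the $h$ levels performs constantly many list operations and subroutine calls, one after another. The bounds follow. ∎

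*Proof of Theorem 1.* Lemmas 8 and 10, together with (1), give the bounds for queries and updates. The $2h$ lists and $h$ stacks occupy $O(n)$ words, and the scratch space is $O(k^5)=O(n)$.

For the initialization, $n$ processors find $b$ as the unique $t\in[1,n]$ with $\lfloor n/2^{t-1}\rfloor=1$. The other parameters follow by constantly many word operations. All lists start empty, and every stack is filled with $1,\dots,n$ in parallel. This takes constant time on $O(n)$ processors. ∎

## 7 Applications

Albert [1, Section 7] uses the LCE theorem to maintain membership in Dyck languages and to maintain squares, in constant time on $O(n^\epsilon)$ processors. In both applications the updates are character substitutions, and the first also allows void characters. These reductions access the LCE structure only through its updates and queries, so our structure can take its place. We do not reprove the reductions here.

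## 8 Conclusion

Dynamic LCE in constant time on $O(n^\epsilon)$ processors does not require delayed processing. It is enough to have a parsing rule whose context is only a constant factor longer than a range that holds at most two cuts. Balanced block lengths are unnecessary, because keys of length $k^{O(1)}$ can be handled by brute force.

That brute force is affordable only because the processor budget is a power of $n$. With polylogarithmic $k$, the number of levels is no longer constant. Our argument therefore leaves open whether polylogarithmically many processors suffice.

## A Auxiliary Problems

### A.1 Proof of Lemma 2

We determine the $h$ base-$k$ digits of $t^*$, most significant first, treating $P$ as false beyond $N$. Start with $t=0$. For $s=h-1,\dots,0$, evaluate $P(t+ak^s)$ for all $a\in[0,k)$ in parallel. Exactly one $a$ succeeds while $a+1$ fails or equals $k$. Its processor adds $ak^s$ to $t$. At the end $t=t^*$.

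For the second claim, use the predicates "the first $t$ entries of the two arrays agree" and "the first $t$ bits are zero". Each is a conjunction of at most $m$ tests. The lexicographic order is read off at the first mismatch, or from the lengths if there is none. ∎

### A.2 Proof of Lemma 3

**Data Structure.** We use a B-tree [3] whose leaves are the items, all at the same depth. Every inner node other than the root has between $k$ and $2k$ children. The root has at most $2k$ children, and at least two if they are inner nodes. Since $k^h>n$, the height is at most $h$. There are $O(1+n/k)$ inner nodes.

An inner node keeps pointers to its children in an array of capacity $3k$. For each prefix of this array it stores two counters: the number of leaves and the number of marked leaves below these children. Every node also stores its parent and its place in the parent's array.

Leaves and inner nodes are fixed-size records, taken from and returned to two stacks of free records. A record never moves, so the address of a leaf serves as its handle. The total space is $O(n+k)=O(n)$. The initialization fills the two stacks in parallel and creates a childless root.

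**Queries.** Get and Select descend from the root. At each node, one processor per child inspects two consecutive counters, and exactly one finds that the target lies below its child. Index climbs from a leaf to the root and adds up the counters for the children to the left of the path. Rank first calls Get and then does the same with the counters of marked leaves. The length, and Rank for arguments outside the list, are obtained from the root.

**Updates.** We find the position by a descent. An insertion or deletion shifts part of one child array by one place. Along the path to the root, the counters whose prefix includes the affected leaf change by at most one, and all are adjusted in parallel.

We then restore the degree bounds from the bottom up. A non-root node with $k-1$ children is merged with an adjacent sibling, which gives between $2k-1$ and $3k-1$ children. A node with more than $2k$ children is split into two halves, each with between $k$ and $2k$ children. Splitting the root creates a new root, and a root whose only child is an inner node is removed.

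A merge adds the totals of the left node to the counters of the right node and deletes one entry from the parent. A split subtracts the totals of the left half from the counters of the right half. It also gives the parent a new entry for the left half, whose counters are the preceding ones plus these totals. Every moved child has its parent and place updated.

Each new counter is thus a sum or difference of two known numbers. Every node on the path is handled in constant time on $O(k)$ processors, and the path has constant length. ∎
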